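# The Signal-to-Noise Cost of Compact Linear-Programming Equalizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flanagan's linear-programming (LP) receiver equalizes a channel of memory $L$ through the channel trellis, so its size is exponential in $L$. This paper determines, up to logarithmic factors, the worst-case loss of polynomial-size LP receivers with the optimum certificate property. The setting is uncoded pulse-amplitude modulation with a sufficiently large constellation of size polynomial in $L$. The LP may have arbitrary auxiliary variables, but its constraints may not depend on the received sequence. A channel is constructed on which decision feedback is reliable, while every polynomial-size LP receiver loses a factor $L/\operatorname{polylog}L$ in signal-to-noise ratio. On this channel, matching decision feedback requires size $\exp(L/\operatorname{polylog}L)$ at polynomial block length. Conversely, every channel of polynomial condition number admits a polynomial-size factor graph whose LP loses at most $L\operatorname{polylog}L$, for polynomial block length and a large enough polynomial constellation.

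## I. Introduction

Flanagan [1], [2] extended LP decoding [3] to general factor graphs. He showed that the resulting receiver has the *optimum certificate* property: any configuration it outputs is maximum-likelihood (ML). In his example of equalization and decoding, the channel is represented by its trellis, as it also is in [4]. Taghavi and Siegel [5] gave a polynomial-size LP equalizer and showed that it is exact on some channels and fails on others. These works leave open how well the best choice of factor graph, or the best LP of any kind, can perform on a given channel.

Lower bounds for arbitrary LPs rest on nonnegative factorizations [6], [7]. Such bounds are known for exact lifts of Voronoi cells of certain lattices [8], and bounds for particular hierarchies are known for LDPC decoding [9]. Recently, Kothari and Lin [10] showed that noisy nonnegative functions have square roots concentrated on low degrees. Building on this, Pelleriti and Pokutta [11] proved linear and semidefinite size bounds of order $\exp(ck\eta^{3/2})$ for $k$-wise uniform binary encodings tested with noise rate $\eta$.

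In this paper we consider uncoded $q$-ary amplitude modulation with block length $n$, channel memory $L$ and noise variance $\sigma^2$. We prove two results.

* For each large $L$ there is a channel with the following properties whenever $q\ge L^5$ and $n\ge L^2$. Decision feedback is reliable at $\sigma^2=1/(64\ln n)$. For $\sigma\le1$, every LP receiver of size at most $L^{-1}\exp(c\sigma^2L/\ln^{11}L)$ fails with probability $1-O(1/L)$ (Theorem V.3).
* For every channel with $L\le n$ and Gram matrix of condition number $\kappa$, if $q\ge60n\sqrt\kappa$, then Flanagan's LP on a suitable factor graph has size $q^{O(1)}$ and loses a factor $O(L\ln^5q)$ against ML (Theorem III.2).

The lower bound follows the plan of [11], which tests a factorization against a truncated noise kernel, and it uses a Gaussian version of the square-root lemma of [10]. Here, however, $k$ is about $L$ and $\eta$ is about $\sigma^2$, so a bound of the form $\exp(ck\eta^{3/2})$ would give a loss of only about $L^{2/3}$. A bilinear truncation estimate (Proposition IV.2) replaces the exponent $3/2$ by $1$, up to logarithms, for nonnegative factorizations over nearly Gaussian measures.

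The upper bound uses Gaussian samples from the dual lattice, an idea due to Aharonov and Regev [12] (see also [13]). We turn these samples into a certificate, and we localize them so that the loss is governed by $L$ rather than $n$.

## II. Equalization by Linear Programming

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. A channel has real taps $h_0,\dots,h_L$, not all zero. Let $H$ be its $(n+L)\times n$ convolution matrix and let $G=H^TH$. The input $x$ is uniform on $\mathcal X=\{0,\dots,q-1\}^n$, and
$$y=Hx+\xi,\qquad \xi\sim N(0,\sigma^2I).$$

**Definition II.1.** An *LP receiver of size $R\ge1$* consists of:

* a polyhedron $\mathcal Q$, described by $R$ inequalities and any number of equations;
* a point $\iota(x')\in\mathcal Q$ for each $x'\in\mathcal X$;
* for each $y$, an affine function $F_y$ with $F_y(\iota(x'))=\|y-Hx'\|^2$ for all $x'$.

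The receiver *succeeds* if $\iota(x)$ minimizes $F_y$ over $\mathcal Q$.

All these data may depend on $h,n,q$ and $\sigma$. Up to scaling and a constant in the cost, the definition includes the LP of [1] for every factorization of the likelihood in which $y$ enters only through pendant factors. The trellis LP has size at most $(n+L)q^{L+1}$. Its factor graph is cycle-free in the uncoded case, so it performs ML detection.

Ties count as successes, which strengthens the lower bound. In the upper bound the optimum will be unique.

Define
$$\Phi_\xi(x,x')=\|H(x'-x)-\xi\|^2-\|\xi\|^2 .$$
The following is the usual factorization argument [6].

**Proposition II.1.** For an LP receiver of size $R$ there are nonnegative functions $a_i,b_i$ such that, whenever the receiver succeeds on $(x,\xi)$,
$$\Phi_\xi(x,x')=\sum_{i=1}^R a_i(x,\xi)\,b_i(x')\qquad\forall x'\in\mathcal X .$$

*Proof.* Let $b_i(x')$ be the slack of the $i$th inequality at $\iota(x')$. By LP duality, $F_y-\min_{\mathcal Q}F_y$ is a nonnegative combination of the slacks on $\mathcal Q$. Evaluate this identity at $\iota(x')$. ∎

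## III. A Compact Factorization and its Performance

In this section we replace the trellis by a factor graph whose hidden variables are integer linear forms in the input.

**Proposition III.1.** Suppose that
$$G=\sum_{j=1}^m c_jw_jw_j^T,\qquad H^T=\sum_{j=1}^m c_jw_j\ell_j^T, \tag{1}$$
where $c_j>0$, $w_j\in\mathbb Z^n$, and the $w_j$ include all unit vectors. Then the likelihood has a factorization whose LP has size polynomial in $m$, $q$ and $\max_j\|w_j\|_\infty$. The transmitted configuration is its unique optimum whenever $|\langle\ell_j,\xi\rangle|<1/2$ for all $j$.

*Proof.* Introduce a variable for each partial sum of $z_j=\langle w_j,x'\rangle$, with an indicator factor for each addition. Attach the pendant factors $\exp(-c_jz_j^2/2\sigma^2)$ and $\exp((H^Ty)_ix'_i/\sigma^2)$. By (1), their product is proportional to the likelihood.

A point of the LP is a consistent family of local distributions. Let $e$ be the vector of input means minus $x$, and put $\delta_j=z_j-\langle w_j,x\rangle$. Consistency gives $\mathbb E\delta_j=\langle w_j,e\rangle$. The cost of this point exceeds that of the transmitted configuration by
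$$\sum_jc_j\mathbb E\delta_j^2-2\langle H^T\xi,e\rangle=\sum_jc_j\big(\mathbb E\delta_j^2-2\langle\ell_j,\xi\rangle\mathbb E\delta_j\big).$$
Since $\delta_j$ is integer-valued, $|\mathbb E\delta_j|\le\mathbb E\delta_j^2$. The excess is therefore positive unless every $\delta_j$ vanishes almost surely. In that case the unit vectors force each input distribution to be concentrated at $x_i$, and this determines all the other distributions. ∎

**Theorem III.2.** Let $1\le L\le n$ and $n\ge2$. Let $\kappa$ be the condition number of $G$, and let $q\ge60n\sqrt\kappa$. Suppose that ML detection has block error probability at most $1/20$ at noise variance $\sigma_0^2$. Then the likelihood has a factorization whose LP has size $q^{O(1)}$ and outputs $x$ with probability at least $1-1/n$ whenever
$$\sigma^2\le \frac{\sigma_0^2}{CL\ln^5q}.$$

*Proof.* Let $\lambda$ be the least eigenvalue of $G$. For positive definite $\Gamma$, write $Z(\Gamma)=\sum_e\exp(-\pi^2e^T\Gamma e)$, where the sum runs over integer vectors.

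*Step 1: the scale.* Take the noise variance to be $\sigma_0^2$ in this step. We have $\sigma_0^2\le\|h\|^2\le\kappa\lambda$, since otherwise the first symbol has error probability above $1/20$ even when all others are known.

Let $V$ be the set of $\xi$ for which $0$ is a nearest point of $H\mathbb Z^n$. If $\xi\notin V$, choose a closer point $He$ as a function of $\xi$. Then $\|e\|\le2\|\xi\|/\sqrt\lambda$, and ML errs unless $x+e\notin\mathcal X$. This exception has probability at most $\mathbb E\|e\|_1/q\le3n\sqrt\kappa/q\le1/20$. Hence $\Pr(\xi\in V)\ge9/10$.

By the symmetry of $V$,
$$\Pr(\xi\in V+He)\ge e^{-\|He\|^2/2\sigma_0^2}\Pr(\xi\in V).$$
Summing over $e$, as in [14], gives $Z(G/(2\pi^2\sigma_0^2))\le10/9<e^{1/8}$.

Define $\beta$ by $Z(\beta G)=e^{1/8}$. Then $\beta\le\sigma_0^{-2}$. Comparison with $Z(\beta\lambda I)$ gives $\beta\lambda\le C\ln n$, and the terms $e=0,\pm e_1$ give $\beta\kappa\lambda\ge1/4$.

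*Step 2: local discrete Gaussians.* We use standard consequences of Poisson summation [15]. First, $Z(\Gamma)\sqrt{\det\Gamma}$ is increasing in $\Gamma$. Second, let the integer vectors $w$ and $e$ have laws proportional to $\exp(-w^T\Gamma^{-1}w/2)$ and $\exp(-2\pi^2e^T\Gamma e)$. Then
$$\mathbb Ee^{\langle t,w\rangle}=e^{t^T\Gamma t/2}\,\mathbb E\cos(2\pi e^T\Gamma t).$$
Thus $\Gamma^{-1/2}w$ is $1$-subgaussian, its covariance $S$ satisfies $S\preceq I$, and Jensen's inequality gives
$$\operatorname{tr}(I-S)=4\pi^2\,\mathbb E\,e^T\Gamma e\le4\ln Z(\Gamma). \tag{2}$$

Append the rows of $\sqrt\lambda I$ to $H$ to form $\bar H$. Then $\bar G=\bar H^T\bar H$ satisfies $G\preceq\bar G\preceq2G$.

Bisect $\{1,\dots,n\}$ recursively down to singletons, obtaining a tree of intervals with $d=O(\ln n)$ levels. A row of $\bar H$ *belongs* to an interval $J$ if its support lies in $J$. Here the support of row $t$ of $H$ is taken to be $[t-L,t]\cap[1,n]$. Let $\bar H_J$ consist of the columns in $J$, with all rows not belonging to $J$ set to zero. Put $\Gamma_J=\beta\bar H_J^T\bar H_J$.

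We have $\beta\lambda I\preceq\Gamma_J\preceq\beta\bar G_{JJ}$, and the last two matrices differ by rank at most $2L$. Their determinants thus have ratio at most $(2\kappa)^{2L}$. Since $Z(\beta\bar G_{JJ})\le e^{1/8}$, it follows that
$$\ln Z(\Gamma_J)\le 1/8+L\ln(2\kappa).$$

Draw $w_J$ as above with parameter $\Gamma_J$, and put $\omega_J=\sqrt\beta\,\bar H_J\Gamma_J^{-1}w_J$. This is an isometric image of $\Gamma_J^{-1/2}w_J$. Extending $w_J$ by zeros, we have $w_J=\sqrt\beta\,\bar H^T\omega_J$.

Let $S_J=\mathbb E\omega_J\omega_J^T$, and let $P_J$ be the orthogonal projection onto the range of $\bar H_J$. By (2),
$$0\preceq S_J\preceq P_J,\qquad \operatorname{tr}(P_J-S_J)\le CL\ln(2\kappa). \tag{3}$$
At the root, this trace is at most $1/2$. Summing level by level also gives
$$\sum_J\mathbb Ew_Jw_J^T\preceq2d\beta G. \tag{4}$$

*Step 3: distributing the noise.* Extend $\xi$ by zeros to the rows of $\bar H$. Working upward from the leaves, define
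$$A_J\xi=\sum_{J'\text{ child of }J}(P_{J'}-S_{J'})A_{J'}\xi+\xi^{J},$$
where $\xi^J$ is the part of $\xi$ on the rows that belong to $J$ but to no child. There are $O(L)$ such rows.

The summands use disjoint sets of rows, for both input and output. Induction therefore gives $\|A_J\|_{\rm op}\le1$, and (3) then gives $\|A_J\|_F^2\le CL\ln(2\kappa)$.

Since $\bar H^TA_J=\bar H^TP_JA_J$, the recursion telescopes to
$$H^T=\bar H^TP_{\rm root}A_{\rm root}+\sum_{J\ne\rm root}\bar H^TS_JA_J .$$
Replace $A_{\rm root}$ by $S_{\rm root}^{+}A_{\rm root}$, where the pseudoinverse has norm at most $2$. Then
$$H^T=\sum_J\bar H^TS_JA_J=\beta^{-1/2}\sum_J\mathbb E\big[w_J(A_J^T\omega_J)^T\big]. \tag{5}$$

*Step 4: a finite list.* In an orthonormal basis of left singular vectors of $A_J$, discard the outcomes for which some coordinate of $\omega_J$ exceeds $C\sqrt{\ln q}$ in magnitude. For large $C$, the subgaussian tail bound and Cauchy–Schwarz show that this changes (5) by a matrix $E$ with $\|E\|_{\rm op}\le q^{-10}\sqrt{\kappa\lambda}$. The retained $w_J$ have entries of size $q^{O(1)}$.

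Give each retained outcome the weight $\Pr(w_J=w)/(4d\beta)$ and the vector $\ell=4d\sqrt\beta A_J^T\omega_J$. By (4) and (5), the resulting list satisfies
$$\sum_jc_jw_jw_j^T\preceq G/2,\qquad \sum_jc_jw_j\ell_j^T=H^T-E,$$
$$\|\ell_j\|^2\le B^2:=Cd^2\beta L\ln(2\kappa)\ln q .$$
Carathéodory's theorem for cones reduces the list to $O(n^2)$ terms while preserving both sums.

Now write
$$G-\sum_jc_jw_jw_j^T=\tfrac\lambda2I+\sum_{i=1}^nb_ib_i^T .$$
Round each $b_i$ to a grid of spacing $c\sqrt{\lambda/\kappa}/n^2$. The rounded outer products are positive multiples of $ww^T$ with $w$ an integer vector of size $q^{O(1)}$. The error matrix has absolute row sums at most $\lambda/8$. Its sum with $\lambda I/2$ is therefore a nonnegative combination of the outer products of the vectors $e_i\pm e_j$ and $e_i$, in which each $e_i$ has a weight $c_i'\ge\lambda/4$.

Add these vectors to the list. Give $e_i$ the vector $\ell=E^Te_i/c_i'$, whose norm is at most $8\kappa q^{-10}\sqrt\beta\le B$. Give the other new vectors $\ell=0$.

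This proves (1) with $m=O(n^2)$ and $\|\ell_j\|\le B$. By Proposition III.1, the failure probability is at most $2m\exp(-1/(8\sigma^2B^2))$. This is at most $1/n$ in the stated range. ∎

## IV. Nonnegative Factorizations over Nearly Gaussian Measures

In this section we prove a general obstruction to the factorization of Proposition II.1.

Let $\gamma$ be standard Gaussian measure on $\mathbb R^N$. Norms of functions are in $L^2(\gamma)$ unless otherwise indicated. Write $\Pi_j$ for the projection onto Hermite degree $j$, and $f^{\le D},f^{>D}$ for the corresponding truncations. The Ornstein–Uhlenbeck semigroup is
$$T_tf(z)=\mathbb Ef\big(e^{-t}z+\sqrt{1-e^{-2t}}\,\zeta\big)=\sum_je^{-tj}\Pi_jf(z),\qquad\zeta\sim\gamma .$$

We use three standard facts [16].

1. Polynomials satisfy $\|pp'\|\le3^{(\deg p+\deg p')/2}\|p\|\|p'\|$.
2. If $f=\Pi_bf$, then $\|\nabla^jf\|^2\le b^j\|f\|^2$, with the Euclidean norm on tensors.
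3. If $f=\Pi_bf$, then $f(\sqrt\theta\,\zeta+\sqrt{1-\theta}\,\zeta')$ has total degree $b$. Its squared norm is distributed among the degrees in $\zeta$ according to $\mathrm{Bin}(b,\theta)$.

**Definition IV.1.** A finitely supported nonnegative measure $\mu$ is *$k$-Gaussian* if
$$\Big|\int p\,d\mu-\int p\,d\gamma\Big|\le e^{-5k}\|p\|\qquad\text{whenever }\deg p\le6k .$$

For such a measure and $\deg p\le3k$, fact 1 gives
$$\tfrac12\|p\|^2\le\int p^2d\mu\le2\|p\|^2,\qquad\int|p|\,d\mu\le2\|p\|. \tag{6}$$

Fix $0<t\le1$ and integers $K\ge2$, $D$ and $k$ with
$$D=\big\lceil200K\lceil\log_2K\rceil^2/t\big\rceil,\qquad k\ge200D(1+\ln D)^2. \tag{7}$$

### A. Square Roots of Noisy Functions

The next proposition and its proof are adapted from the Boolean result of Kothari and Lin [10, Lemmas 3.3 and 3.7].

**Proposition IV.1.** If $0\le f\le1$, there is a Hilbert-space-valued function $u$ with $|u|^2=T_tf$ and $\|u^{>D}\|\le e^{-K}$.

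*Proof.* Let $\Delta(s)$ be the supremum, over $0\le f\le1$, of the infimum of $\|u^{>D}\|^2$ over roots $|u|^2=T_sf$. Clearly $\Delta\le1$.

Given a root $u$, the $L^2(\zeta)$-valued function $u(e^{-s}z+\sqrt{1-e^{-2s}}\zeta)$ is a root of $T_s|u|^2$. Its tail is no larger than that of $u$, so $\Delta$ is nonincreasing. Roots of a sum can be formed by concatenation, and their squared tails add.

Put $l=\lceil\log_2K\rceil$. For $0\le i\le l$, define
$$\theta_i=2^{i-l}t/4,\qquad s_i=-\tfrac12\ln(1-\theta_i)\le\theta_i,\qquad b_i=8\cdot2^ii^2 .$$
Take independent standard Gaussian vectors $\zeta_i$. Set $B_0=\sqrt{\theta_0}\zeta_0$ and $B_i=B_{i-1}+\sqrt{\theta_{i-1}}\zeta_i$, so that $B_i$ has covariance $\theta_iI$. Define
$$Y_i(z)=\sqrt{f\big(\sqrt{1-\theta_i}\,z+B_i\big)}\in L^2(\zeta_0,\dots,\zeta_i).$$
Let $E_i$ project onto the Hermite terms whose total degree in $\zeta_0,\dots,\zeta_j$ is at most $b_j$ for every $j\le i$. Put $E_{-1}=I$ and
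$$R_i(z)=\mathbb E_\zeta\big|(E_{i-1}-E_i)Y_i(z)\big|^2 .$$

The function $R_0$ is the variance of a $[0,1]$-valued variable, so $R_0\le\epsilon_0:=1/4$. For $i\ge1$, fact 3 and Hoeffding's inequality give
$$R_i\le\Pr\big(\mathrm{Bin}(b_i,1/2)\le b_{i-1}\big)\le\epsilon_i:=e^{-4\cdot2^i}.$$

The projection $E_{i-1}$ does not act on $\zeta_i$. Therefore
$$T_{s_i-s_{i-1}}\mathbb E_\zeta|E_{i-1}Y_{i-1}|^2=\mathbb E_\zeta|E_iY_i|^2+R_i .$$
With $U=E_lY_l$, telescoping yields
$$T_{s_l}f=|U|^2+\sum_{i=0}^lT_{s_l-s_i}R_i .$$
Since $D\theta_l\ge50Kl^2\ge2b_l$, fact 3 and the Chernoff bound give
$$\|U^{>D}\|^2\le\Pr\big(\mathrm{Bin}(D,\theta_l)\le b_l\big)\le e^{-3K}.$$
Consequently, for $s\ge\theta_l$,
$$\Delta(s)\le e^{-3K}+\sum_i\epsilon_i\Delta(s-\theta_i).$$

Now $\sum_i\epsilon_i\le1/2$ and $\sum_i\epsilon_ie^{2^i}\le1$. Induction on $\lceil s/\theta_0\rceil$ gives
$$\Delta(s)\le2e^{-3K}+e^{-(s-\theta_l)/\theta_0},$$
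the case $s\le\theta_l$ being trivial. Hence $\Delta(t)\le3e^{-3K}<e^{-2K}$. ∎

### B. Truncation of Products

The square of a low-degree approximation to $u$ is close to $|u|^2$ in $L^1(\gamma)$, but this gives no direct control under a discrete measure. We obtain that control through a choice of degree cutoff, formed by repeated convolution as in Ingham [17].

Let $\Lambda=1+\ln D$. For $1\le i\le D$, let $X_i$ be independent and uniform on $\{0,\dots,n_i-1\}$, where $n_i=\lceil k/(i\Lambda)\rceil$. Define
$$m(j)=\Pr\Big(k+\sum_iX_i\ge j\Big),\qquad \mathsf M=\sum_jm(j)\Pi_j .$$
Then $0\le m\le1$, with $m(j)=1$ for $j\le k$ and $m(j)=0$ for $j\ge2k$.

Write $\partial m(j)=m(j)-m(j+2)$. Applying $\partial$ to the mass function of $X_i$ gives a sequence of $\ell^1$ norm at most $4/n_i$. Placing one difference on each of the first $j$ convolution factors gives
$$\|\partial^jm\|_\infty\le j!\,(4\Lambda/k)^j\qquad(0\le j\le D). \tag{8}$$

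**Proposition IV.2.** Let $\mu$ be $k$-Gaussian. If $\deg Q\le D$ and $r$ has at most polynomial growth, then
$$\int|\mathsf M(Qr)|\,d\mu\le8k\|Q\|\|r\| .$$
The same bound holds for the pointwise inner product of Hilbert-space-valued $Q$ and $r$.

*Proof.* Only $r^{\le3k}$ contributes to $\mathsf M(Qr)$. First suppose that $Q=\Pi_aQ$ and $r=\Pi_br$, with $a\le D$ and $b\le3k$. For $0<\rho<1$, apply Parseval's identity in $\zeta$ to $Q(\rho z+\sqrt{1-\rho^2}\zeta)$ and $r(\rho z+\sqrt{1-\rho^2}\zeta)$. This gives
$$\sum_i\rho^i\Pi_i(Qr)=\sum_{j\le\min(a,b)}\frac{(1-\rho^2)^j\rho^{a+b-2j}}{j!}\langle\nabla^jQ,\nabla^jr\rangle .$$
Both sides are polynomials in $\rho$. Replacing each $\rho^i$ by $m(i)$, we obtain
$$\mathsf M(Qr)=\sum_j\frac{\partial^jm(a+b-2j)}{j!}\langle\nabla^jQ,\nabla^jr\rangle .$$

By Cauchy–Schwarz, (6), (8) and fact 2,
$$\int|\mathsf M(Qr)|\,d\mu\le2\sum_j\big(4\Lambda\sqrt{3D/k}\big)^j\|Q\|\|r\|\le4\|Q\|\|r\| ,$$
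where the last step uses (7). Summing over $a$ and $b$ costs a factor $\sqrt{(D+1)(3k+1)}\le2k$. The vector-valued case follows by summing over coordinates and applying Cauchy–Schwarz. ∎

### C. The Factorization Bound

**Theorem IV.3.** Assume (7). Let $\mu,\mu'$ be $k$-Gaussian, and let $\Phi(z,z')$ be a polynomial of degree at most two in $z'$. Let $\mathcal A\subseteq\operatorname{supp}\mu$. Suppose that on $\mathcal A\times\operatorname{supp}\mu'$ the function $\Phi$ is at most $W$ and is a sum of $R$ products $a_i(z)b_i(z')$ of nonnegative functions. Put $\bar\Phi(z)=(T_{2t}\Phi(z,\cdot))(z)$. Then
$$\int_{\mathcal A}\bar\Phi\,d\mu\ge-W\big(88kR+(N+1)^2\big)e^{-K/4}.$$

*Proof.* For a function $a$ on $\operatorname{supp}\mu$, define the polynomial $\hat a$ by
$$\langle\hat a,f\rangle=\int a\,\mathsf MT_tf\,d\mu\qquad\forall f\in L^2(\gamma).$$
Define $\hat b$ in the same way using $\mu'$. By (6), $\|\hat a\|\le2\|a\|_\infty$. We first show that $\hat a$ has a small negative part when $0\le a\le1$.

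Suppose that $0\le f\le1$, and take $u$ from Proposition IV.1. With $Q=u^{\le D}$ and $r=u^{>D}$, we have
$$T_tf=|Q|^2+\langle Q,r\rangle+\langle u,r\rangle .$$
The first term is nonnegative and is fixed by $\mathsf M$. Proposition IV.2 bounds the contribution of the second. The third has norm at most $e^{-K}$, since $|u|\le1$, and so is controlled by (6). Hence
$$\langle\hat a,f\rangle\ge-10ke^{-K}. \tag{9}$$

Next suppose that $f\ge0$, $\|f\|\le1$ and $\int f\,d\gamma\le e^{-3K/4}$. Put $F=T_tf$, and let $\chi$ be the indicator of $\{F>e^{-K/4}\}$. Markov's inequality gives $\|\chi\|\le e^{-K/4}$. Write
$$F=F(1-\chi)+F^{>D}\chi+F^{\le D}\chi .$$
The first two terms have norms at most $e^{-K/4}$ and $e^{-tD}\le e^{-K}$. Proposition IV.2 applies to the third. Thus
$$|\langle\hat a,f\rangle|\le12ke^{-K/4}. \tag{10}$$

Any $f\ge0$ with $\|f\|\le1$ splits into its restrictions to $\{f\le e^{3K/4}\}$ and the complement. Apply (9), after scaling, to the first part and (10) to the second. This proves $\|\hat a_-\|\le22ke^{-K/4}$. The same holds for $\hat b$ when $0\le b\le1$, and so
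$$\langle\hat a,\hat b\rangle\ge-88ke^{-K/4}. \tag{11}$$

Scale each nonzero $b_i$ to have maximum $1$ on $\operatorname{supp}\mu'$. Then $a_i\le W$ on $\mathcal A$. Extend $a_i$ by zero outside $\mathcal A$.

Expand $\Phi(z,z')=\sum_\alpha\phi_\alpha(z)p_\alpha(z')$ in the orthonormal Hermite polynomials of degree at most two, of which there are at most $(N+1)^2$. By (6), $|\phi_\alpha|\le2W$ on $\mathcal A$. Linearity and (11) give
$$\sum_\alpha\big\langle\widehat{1_{\mathcal A}\phi_\alpha},\hat p_\alpha\big\rangle=\sum_i\langle\hat a_i,\hat b_i\rangle\ge-88kRWe^{-K/4}.$$

Definition IV.1 and fact 1 give $\|\hat p_\alpha-T_tp_\alpha\|\le3^{k+1}e^{-5k}$. Replacing $\hat p_\alpha$ by $T_tp_\alpha$ therefore changes the left side by at most $W(N+1)^2e^{-k}$, and turns it into $\int_{\mathcal A}\bar\Phi\,d\mu$. Since $k\ge K$, the theorem follows. ∎

## V. Example Application: A Channel Which Requires the Trellis

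We now construct a channel whose spectrum has many narrow notches. The notches occupy too little bandwidth to affect decision feedback, but they allow a lattice Gaussian to match Gaussian moments of very high degree. Throughout this section $L$ is sufficiently large, and frequency integrals are with respect to $d\omega/2\pi$.

### A. The Channel

We use the following consequence of the restricted isometry theorem of Rudelson and Vershynin [18]. For $2\le k\le M$, there is a nonempty $S\subseteq\mathbb Z_M$ with $|S|\le C_1k\ln^4M$ such that
$$\sum_{j\in S}\Big|\sum_{r\in\mathbb Z_M}z_re^{2\pi ijr/M}\Big|^2\ge\frac{|S|}2\|z\|^2 \tag{12}$$
for every $z\in\mathbb C^M$ with at most $k$ nonzero entries. Here $C_1$ is absolute, and necessarily $|S|\ge k$.

Take
$$J=\lceil5\ln L\rceil,\qquad M=\lfloor L/J\rfloor,\qquad k=\Big\lfloor\frac{M}{4C_1J\ln^4M}\Big\rfloor=\Theta(L/\ln^6L).$$
Let $\Omega$ be the union of the arcs of length $2\pi/M$ centred at $2\pi j/M$, for $j\in S\cup-S$. Define
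$$F(\omega)=\Big|\frac1M\sum_{r=0}^{M-1}e^{ir\omega}\Big|^2,\qquad f(\omega)=\frac12\sum_{j\in S\cup-S}F\Big(\omega-\frac{2\pi j}M\Big),$$
$$g=\tfrac12\big((1-f)^J+1/L\big).$$
This is an even positive trigonometric polynomial of degree at most $L$. Let $h$ be its real minimum-phase spectral factor, so that $|\sum_rh_re^{ir\omega}|^2=g(\omega)$.

**Proposition V.1.** The spectrum satisfies $1/(2L)\le g\le1$ everywhere and $g\le1/L$ on $\Omega$. Moreover $h_0^2\ge1/4$. At $\sigma^2=1/(64\ln n)$, decision feedback has block error probability at most $2/n$, and hence so does ML.

*Proof.* The $M$ translates of $F$ sum to $1$, so $0\le f\le1/2$. Also $F\ge4/\pi^2$ on $[-\pi/M,\pi/M]$, so $f\ge1/5$ on $\Omega$. These facts give the bounds on $g$.

We have $\int f\le|S|/M\le1/(4J)$. By Jensen's formula,
$$\ln h_0^2=\int\ln g\ge-\ln2-2J\int f\ge-\ln4 .$$
Subtracting the contribution of earlier symbols and rounding recovers $x$ whenever $|\xi_i|<|h_0|/2$ for all $i\le n$. This fails with probability at most $2ne^{-1/(32\sigma^2)}$. ∎

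### B. A Nearly Gaussian Measure on the Constellation

Put $N=L^2$ and $\nu=\ln L$. In this subsection $G$ has order $N$. Let $\Sigma$ be the $N\times N$ Toeplitz matrix with symbol $\psi=\nu(1+L1_\Omega)$, and let $\varphi$ be the density of $N(0,\Sigma)$. For $c\in\mathbb R^N$, define a measure on $\mathbb Z^N$ by
$$\mu_c(x)=\varphi(x-c)\,1\{\|x-c\|_\infty\le L^2\}.$$

**Proposition V.2.** We have $\operatorname{tr}(G\Sigma)\le4\nu N$. For every $c$, the measure $\mu_c$ is $k$-Gaussian in the coordinates $z=\Sigma^{-1/2}(x-c)$.

*Proof.* We have $g\psi\le2\nu$ and $\psi\le2\nu L$. In terms of Fourier coefficients,
$$\operatorname{tr}(G\Sigma)=\sum_{|r|\le L}(N-|r|)\hat g(r)\hat\psi(r)\le N\!\int g\psi+L\|g\|_2\|\psi\|_2\le4\nu N .$$

Let $w\in\mathbb Z^N$ have at most $k$ nonzero entries. For $|\delta|\le\pi/M$, apply (12) to $z_r=\sum_{s\equiv r\ (\mathrm{mod}\ M)}w_se^{is\delta}$, and integrate over $\delta$. The cross terms in $\|z\|^2$ vanish, giving
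$$\int_\Omega\Big|\sum_sw_se^{is\omega}\Big|^2\ge\frac{|S|}{2M}\|w\|^2 .$$
Since $L\ge2M$, such a vector has $w^T\Sigma w\ge\nu k$ if it is nonzero. Every other integer vector has $\|w\|^2>k$. Also $\Sigma\succeq\nu I$. Thus $w^T\Sigma w\ge\nu(k+\|w\|^2)/2$ for all nonzero integer $w$, and
$$\sum_{w\ne0}e^{-\pi^2w^T\Sigma w}\le L^{-4k}\Big(\sum_{j\in\mathbb Z}L^{-4j^2}\Big)^N\le2L^{-4k}.$$

The degree-$j$ part of $e^{i\langle\theta,z\rangle}$ has squared norm $e^{-\|\theta\|^2}\|\theta\|^{2j}/j!$. Its projection onto degrees at most $d$ therefore has norm at most $2^{d/2}e^{-\|\theta\|^2/4}$. Poisson summation, with $\theta=2\pi\Sigma^{1/2}w$, now gives
$$\Big|\sum_{x\in\mathbb Z^N}p(z)\varphi(x-c)-\int p\,d\gamma\Big|\le2^{d/2+1}L^{-4k}\|p\|\qquad(\deg p\le d). \tag{13}$$

It remains to account for the truncation. By (13), the untruncated measure has mass at most $2$ for every real centre. Completing the square gives
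$$\sum_x\varphi(x-c)e^{s(x_i-c_i)}\le2e^{s^2\Sigma_{ii}/2}.$$
As $\Sigma_{ii}\le2\nu L$, the removed mass is at most $4Ne^{-L^3/(4\nu)}$.

For $\deg p\le6k$, (13) and fact 1 give $\sum_xp(z)^2\varphi(x-c)\le2\|p\|^2$. By Cauchy–Schwarz, truncation changes the integral of $p$ by at most $\sqrt{8N}e^{-L^3/(8\nu)}\|p\|$. This error and that in (13) sum to less than $e^{-5k}\|p\|$. ∎

### C. Failure of Small LP Receivers

**Theorem V.3.** There are absolute constants $c_0,C>0$ such that the following holds for the above channel, for all sufficiently large $L$. Let $n\ge L^2$, $q\ge L^5$ and $0<\sigma\le1$. Every LP receiver whose size $R$ satisfies
$$\ln(RL)\le c_0\,\frac{\sigma^2L}{\ln^{11}L} \tag{14}$$
succeeds with probability at most $C/L$.

*Proof.* Condition on the symbols after the first $N$ and on the noise samples after the first $N+L$. Use Proposition II.1 only for those $x'$ that agree with $x$ after position $N$. This reduces the argument to $n=N$.

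Set $t=\sigma^2/(400\nu)$ and $K=\lceil4\ln(RL^{12})\rceil$, and define $D$ by (7). By (14), both $K$ and $D$ are at most $L$, and
$$200D(1+\ln D)^2\le C\ln(RL)\ln^5L/\sigma^2\le k$$
if $c_0$ is small enough. Thus (7) holds.

Draw $\delta\sim N(0,\Sigma)$ independently of $x$ and $\xi$. Put $c=x-\delta$ and $v=H^T\xi$. Call an outcome *regular* if:

1. $\|\xi\|\le2\sigma\sqrt N$ and $\|v\|^2\ge\sigma^2N/8$;
2. $\|H\delta\|\le\nu\sqrt N$ and $\|\delta\|_\infty\le L^2$;
3. every coordinate of $x$ is at distance at least $4L^2$ from both $0$ and $q-1$.

Each condition fails with probability $O(1/L)$. For the first, use Chebyshev's inequality with $G\preceq I$ and $\operatorname{tr}G\ge N/4$. For the second, $\|H\delta\|^2$ has mean at most $4\nu N$ and variance at most $16\nu^2LN$, and each coordinate of $\delta$ has variance at most $2\nu L$. The third follows from $q\ge L^5$.

Fix $\xi$ and $c$. Let $\mathcal A$ be the set of $x$ for which the outcome is regular and the receiver succeeds. Suppose that $\mathcal A$ is nonempty. Then $c\in[0,q]^N$. Since $\|v\|\le2L$, the support of $\mu_{c+v}$ lies in $\mathcal X$.

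We apply Theorem IV.3 to $\Phi_\xi$, with measures $\mu_c$ and $\mu_{c+v}$ and coordinates
$$x=c+\Sigma^{1/2}z,\qquad x'=c+v+\Sigma^{1/2}z' .$$
Proposition II.1 supplies the factorization. On the relevant set, $\Phi_\xi\le(2L^3+4L)^2\le L^7$.

Write $\eta=1-e^{-2t}$, so that $\eta\le\sigma^2/(200\nu)$. Direct evaluation gives
$$\bar\Phi=\|Hv-\eta H\delta-\xi\|^2-\|\xi\|^2+(1-e^{-4t})\operatorname{tr}(G\Sigma).$$
Since $G\preceq I$,
$$\|Hv-\xi\|^2-\|\xi\|^2=v^TGv-2\|v\|^2\le-\|v\|^2 .$$
In particular $\|Hv-\xi\|\le\|\xi\|$. On $\mathcal A$ we therefore have
$$\begin{aligned}
\bar\Phi&\le-\|v\|^2+2\eta\|\xi\|\|H\delta\|+\eta^2\|H\delta\|^2+8\eta\nu N\\
&\le\sigma^2N\Big(-\frac18+\frac1{50}+\frac1{40000}+\frac1{25}\Big)\le-1,
\end{aligned}$$
where the last step uses (14). Theorem IV.3 now yields
$$\mu_c(\mathcal A)\le L^7\big(88kR+(N+1)^2\big)e^{-K/4}\le2/L .$$

The joint density of $(x,c)$ is $q^{-N}\varphi(x-c)$. Integrating over $c\in[0,q]^N$ and then over $\xi$ shows that a regular success has probability at most $2/L$. Adding the probability of an irregular outcome completes the proof. ∎

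To compare the two bounds, define the *threshold* of a receiver as the supremum of the noise variances at which it fails with probability at most $1/20$.

**Corollary V.4.** Let $q=L^5$ and $L^2\le n\le L^3$. Fix a sufficiently large constant $a$, and let $L$ be large.

1. Consider the ratio of the ML threshold to the best threshold of an LP receiver of size at most $L^a$. Its supremum over channels of memory $L$ with $\kappa\le2L$ lies between $c_aL/\ln^{13}L$ and $CL\ln^5L$, where $c_a>0$ depends only on $a$.
2. On the channel of Section V-A at $\sigma^2=1/(64\ln n)$, success with probability $1/2$ requires size $\exp(\Omega(L/\ln^{12}L))$. The trellis LP has size $\exp(O(L\ln L))$ and succeeds with probability at least $1-2/n$.

*Proof.* The upper bound in part 1 is Theorem III.2. The constructed channel has $\kappa\le2L$, and its ML threshold is at least $1/(192\ln L)$ by Proposition V.1. Theorem V.3 excludes LP receivers of size $L^a$ for $C_a\ln^{12}L/L\le\sigma^2\le1$. For $\sigma>1\ge\|h\|$, even ML errs with probability above $1/20$. This proves the lower bound. Part 2 follows from Theorem V.3 and Proposition V.1. ∎

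On this channel, zero-forcing linear equalization enhances the noise by a factor of at most $2L$. In the range of Corollary V.4, no polynomial-size LP receiver therefore improves on it by more than a polylogarithmic factor.

The results have three limitations. The lower bound needs a growing constellation, and the binary-input case of [1] remains open. It concerns receivers as in Definition II.1, so it does not cover uncertified rounding of fractional solutions or constraints constructed from $y$. Finally, the bounds are shown to match, up to logarithmic factors, only at the two ends of the tradeoff: polynomial size, and the noise level at which decision feedback operates.
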